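# ACProp Converges Uniformly in ε, with a Sharp Threshold on β₂

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang et al. (2021) proved that ACProp, an adaptive optimizer with a centered and delayed second moment, converges at rate $O(1/\sqrt T)$ on smooth non-convex problems. Their theorem requires bounded stochastic gradients and a bounded objective. It restricts the learning rate to order $\epsilon^2$, and its constant contains $\epsilon^{-2}$. We remove the gradient bound and the restriction on the learning rate, and we determine when the dependence on $\epsilon$ can be removed too. Let $q$ bound the probability that a gradient coordinate falls in a short interval. If $q<\beta_2$, the rate $O(1/\sqrt T)$ holds uniformly in $\epsilon$, with $\beta_2$ fixed. This covers additive noise with a density for every $\beta_2$, and all noise with kurtosis below $997$ when $\beta_2=0.999$. The threshold is sharp: for $\beta_1^2<\beta_2$, we find the exact worst-case rate on both sides of it. Our bound weights each coordinate by its current noise level, which may vary with time and with the iterate. With a constant learning rate, it extends to unbounded objectives on an event of probability tending to one.

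## 1 Introduction

Adaptive optimizers such as Adam [2] divide the gradient by the root of an exponential moving average (EMA) with decay rate $\beta_2$, plus a small constant $\epsilon$. Zhuang et al. [1] sort these methods by two criteria. The second moment is *centered* or *uncentered*, and the update is *synchronous* or *asynchronous* according to whether the current gradient enters the denominator. Synchronous methods can fail to converge for a fixed $\beta_2$ [3]. Asynchronous methods, such as AdaShift [4], ACProp [1] and ADOPT [5], avoid the bias behind this failure.

The asynchronous update has a cost, because a large gradient can meet a small denominator. The analyses in [1, 5] bound the denominator from below by $\epsilon$. For $\epsilon=10^{-8}$, this puts a factor $10^{16}$ in the bound. Table 1 lists the closest guarantees. To our knowledge, no earlier non-convex bound for a fixed $\beta_2$ both tends to zero and stays bounded as $\epsilon\to0$.

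**Table 1.** Guarantees for a fixed $\beta_2$. The last two rows assume non-degenerate noise.

| Method | Objective | Stochastic gradients | Dependence on $\epsilon$ | Error floor |
|---|---|---|---|---|
| ACProp [1] | non-convex | bounded | polynomial in $1/\epsilon$ | none |
| ADOPT [5] | non-convex | bounded second moment | polynomial in $1/\epsilon$ | none |
| MVN-Grad [6] | non-convex | bounded | polynomial in $1/\epsilon$ | $O(1-\beta_2)$ |
| RMSProp [7] | Polyak–Łojasiewicz | locally bounded | uniform | $O((1-\beta_2)^2)$ |
| ACProp (this paper) | non-convex | unbounded | uniform | none |

We improve the main theorem of [1] (their Theorem 4.1) without changing the update rule. Our contributions are as follows.

- **Convergence condition.** The rate $O(1/\sqrt T)$ holds uniformly in $\epsilon$ when $q<\beta_2$. For $\beta_1^2<\beta_2$, it fails at $q=\beta_2$. The best schedule $\alpha_0t^{-\eta}$ then gives $T^{-1+1/(2\theta)}$ for $\beta_2<q<\sqrt{\beta_2}$, where $\theta=\log q/\log\beta_2$. For $q>\sqrt{\beta_2}$, there is no uniform convergence.
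- **Convergence rate.** We allow unbounded stochastic gradients and every initial learning rate. These two improvements need only bounded variance. We also treat unbounded objectives, and variances that grow exponentially with the iterate.
- **Constants.** The leading constant depends on the local noise level instead of the gradient size. This makes rigorous the advantage of centering that [1] argues for heuristically.

## 2 Overview of algorithms

### 2.1 Notations

- $x_t\in\mathbb R^d$ is the iterate, $h_t=\nabla f(x_t)$ is the gradient, $g_t$ is its observation, and $\xi_t=g_t-h_t$.
- $f^*$ is a lower bound for $f$, and $\Delta=f(x_1)-f^*$. The starting point is deterministic.
- $\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$ are constants, and $\beta=\max\{\beta_1,\beta_2,1/2\}$.
- $\mathbb E_t$ and $\mathbb P_t$ condition on the history before $g_t$ is drawn. A quantity determined by this history is *predictable*.
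- $|\cdot|$ is the Euclidean norm. Other vector operations are element-wise.

### 2.2 Algorithms

**ACProp (Async-Center).** Starting from $m=s=0$, repeat
$$
\begin{aligned}
D_t&=\sqrt{s_{t-1}}+\epsilon, & x_{t+1}&=x_t-\alpha_tg_t/D_t,\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & s_t&=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2 .
\end{aligned}
$$
As in the rate analysis of [1], there is no projection or bias correction. We allow $t_0\ge0$ warm-up steps, indexed by $t=1-t_0,\dots,0$, during which $\alpha_t=0$. The setting of [1] is $t_0=0$.

**AdaShift (Async-Uncenter).** With delay one, this is the same update with $s_t$ replaced by $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.

### 2.3 Assumptions

**A.1 (smoothness).** $f\ge f^*$ is differentiable, and there are $L_1,\dots,L_d>0$ with
$$\sum_i(\partial_if(x)-\partial_if(y))^2/L_i\le\sum_iL_i(x_i-y_i)^2\quad\text{for all }x,y .$$
Write $L=\max_iL_i$ and $L_\Sigma=\sum_iL_i$. Ordinary $L$-smoothness is the case $L_i=L$.

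**A.2 (noise level).** $\mathbb E_tg_t=h_t$, and there are predictable $\sigma_{t,i}\ge\nu>0$ and a constant $\omega\in[1,\beta^{-1/6}]$ with
$$\mathbb E_t\xi_{t,i}^2\le\sigma_{t,i}^2,\qquad \omega^{-1}\le\sigma_{t+1,i}/\sigma_{t,i}\le\omega .$$
Bounded variance, $\mathbb E_t|\xi_t|^2\le\sigma^2$, gives A.2 with $\sigma_{t,i}=\nu=\sigma$ and $\omega=1$.

**A.3 (anti-concentration).** There are $q\in(0,1)$ and $r\ge1$ such that, for all $t$ and $i$,
$$\sup_{\mu\in\mathbb R}\mathbb P_t\big(|g_{t,i}-\mu|<\sigma_{t,i}/r\big)\le q .$$

We assume neither symmetric noise nor independent coordinates. Set
$$b=\beta_2/\omega^2,\qquad \theta=\frac{\log q}{\log b},\qquad H_t=\sum_{i=1}^d\frac{h_{t,i}^2}{\sigma_{t,i}+\epsilon}.$$
Thus $\theta>1$ means $q<b$, and $b=\beta_2$ for a constant noise level. We measure stationarity by $H_t$, which equals $|h_t|^2/(\sigma+\epsilon)$ when $\sigma_{t,i}=\sigma$.

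## 3 Conditions for convergence

We first study how small the denominator can become, and then the effect of centering. The proofs are in Appendix A.

### 3.1 *Dense vs sparse noise*

A run of $k$ nearly identical gradients can have probability $q^k$, and it shrinks $s_t$ by $\beta_2^k$. This suggests that $1/s_t$ has a bounded mean when $q<\beta_2$. The first lemma gives the precise statement.

**Lemma 3.1.** *Assume A.2 and A.3. Let $Y=(1-\beta_2)\sum_{j\ge1}b^jI_j$, where the $I_j$ are independent Bernoulli$(1-q)$ variables. For $t\ge1$ there are predictable $Y_{t,i}\ge0$ such that*
$$s_{t-1,i}\ge(\beta_1\sigma_{t,i}/r)^2\,Y_{t,i},$$
*and $Y_{t,i}+b^{t+t_0-1}$ stochastically dominates $Y$. Moreover,*
$$\mathbb P(Y<y)\le\frac1q\Big(\frac y{1-\beta_2}\Big)^\theta\ \ (y>0),\qquad\quad \mathbb E\,Y^{-1}\le\frac{15}{2(b-q)}\ \ \text{if }q<b. \tag{1}$$

For additive i.i.d. noise with finite variance, $q$ can be taken arbitrarily close to the largest atom of any coordinate by increasing $r$. Noise with a density therefore satisfies $q<\beta_2$ for every $\beta_2$. A moment condition also suffices.

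**Lemma 3.2.** *Let $\mathbb EX=0$, $\mathbb EX^2=1$, $\mathbb EX^4\le\kappa$ and $r\ge2$. Then*
$$\sup_\mu\mathbb P(|X-\mu|<1/r)\le1-\frac{(1-2/r^2)^2}{\kappa+3}.$$

So kurtosis at most $\kappa$ gives $q<\beta_2$, for a suitable $r$, whenever $(\kappa+3)(1-\beta_2)<1$.

For the converse, consider the one-dimensional problem
$$f(x)=-\cos x,\qquad g_t=\frac{I_t\,(h_t+U_t)}{1-q}. \tag{2}$$
Here $I_t$ is Bernoulli$(1-q)$, and $U_t$ is uniform on $\{2\le|u|\le3\}$ for odd $t$ and on $\{6\le|u|\le7\}$ for even $t$. All these variables are independent. The gradients are bounded, so this problem satisfies the assumptions of [1] on $f$ and $g_t$. For small $\alpha>0$, define
$$
\varphi(\alpha)=\begin{cases}
\alpha,&\theta>1,\\
\alpha\log(1/\alpha),&\theta=1,\\
\alpha^{2\theta-1},&1/2<\theta<1,\\
1/\log(1/\alpha),&\theta=1/2,\\
1,&\theta<1/2.
\end{cases}
$$

**Lemma 3.3.** *Problem (2) satisfies A.1–A.3 with $L=\omega=1$, $\sigma_t=\sigma_q:=8/\sqrt{1-q}$ and $r=2\sigma_q/q$. Let $\beta_1^2<\beta_2$, $t_0=0$ and $\alpha_t=\alpha_0t^{-\eta}$, with $\alpha_0>0$ and $\eta\in[1/2,1)$. There is $c>0$ such that, for all large $T$ and all $\epsilon\le\alpha_T$,*
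$$\frac1T\sum_{t=1}^T\mathbb Eh_t^2\ge c\,\varphi(\alpha_T).$$

### 3.2 *Async-Uncenter vs Async-Center*

An uncentered denominator contains the gradient itself, so it slows the method when the noise is small. The next lemma compares the two methods at the same hyper-parameters.

**Lemma 3.4.** *Let $f(x)=\sin x$ and $x_1=0$, with independent noise uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1/4$. Take $\epsilon=\sigma$, $t_0=0$ and $\alpha_t=T^{-1/2}$. As $T\to\infty$, the average $\frac1T\sum_t\mathbb Eh_t^2$ is at most $(240\sigma+o(1))/\sqrt T$ for ACProp, and at least $1/(24\sqrt T)$ for AdaShift.*

The ratio of the two constants is unbounded as $\sigma\to0$. The bounds of the next section therefore fail without centering.

## 4 Analysis of the convergence rate

We consider two cases. The proofs are in Appendix B.

- **Case (a).** A.1–A.3 hold with $q<b$. Set $\displaystyle\Lambda=\frac{15\,r^2L_\Sigma}{\beta_1^2(b-q)}$.
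- **Case (b).** A.1 holds, $\mathbb E_tg_t=h_t$ and $\mathbb E_t|\xi_t|^2\le\sigma^2$, with $\sigma>0$. Set $\sigma_{t,i}=\sigma$ and $\Lambda=L\sigma^2/\epsilon^2$.

Below, $T\ge2$. The constant $C$ may depend on $d,L,\nu,r,q,\omega,\beta_1,\beta_2$ and on the parameters $M,\Delta,\alpha_0,\eta,a$ of the statement. It never depends on $T$. **In case (a), $C$ depends neither on $\epsilon$ nor on any upper bound for the noise.** In case (b), it may depend on $\epsilon$ and $\sigma$.

**Theorem 4.1 (convergence in the stochastic non-convex case).** *Suppose $f-f^*\le M$. Let $\alpha_t=\alpha_0t^{-\eta}$, with any $\alpha_0>0$ and $\eta\in[1/2,1)$. In case (a), for every $\epsilon>0$ and $t_0\ge0$,*
$$\frac1T\sum_{t=1}^T\mathbb EH_t\le\frac{48M}{\alpha_0}T^{\eta-1}+\frac{24\alpha_0\Lambda}{1-\eta}T^{-\eta}+C\Big(T^{-\eta(2\theta-1)}+\frac{\log^3T}{T}\Big).$$
*In case (b), the same bound holds without the term $T^{-\eta(2\theta-1)}$.*

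The term multiplied by $C$ is $o(T^{-\eta})$. Taking $\eta=1/2$ gives the rate $O(1/\sqrt T)$.

**Comparison with the original bound.** Suppose $|g_t|\le M_g$ and $\alpha_0\le\epsilon^2/(L(2M_g+\epsilon))$. With these worst-case bounds on the preconditioner, the proof in [1] gives
$$\frac1T\sum_{t=1}^T\mathbb E|h_t|^2\le2(2M_g+\epsilon)\Big[\frac M{\alpha_0}T^{\eta-1}+\frac{\alpha_0L\sigma^2}{2(1-\eta)\epsilon^2}T^{-\eta}\Big].$$
(The statement in [1] omits the expectation and prints $\alpha_0$ for $1/\alpha_0$.) Case (b) drops both conditions. Up to a numerical factor and a lower-order term, it replaces $M_g$ by $\sigma$. Case (a) also removes $1/\epsilon^2$.

**Theorem 4.2 (unbounded objectives).** *Let $\alpha_t=\alpha_0/\sqrt T$ for $1\le t\le T$, with any $\alpha_0>0$. In case (a), take $t_0=\lceil\log T/\log(1/q)\rceil$ and $0<a\le\min\{1/6,(\theta-1)/2\}$. In case (b), take $t_0=0$ and $a=1/6$. Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-CT^{-a}$ such that*
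$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t=1}^TH_t\Big]\le\frac{48(\Delta/\alpha_0+\alpha_0\Lambda)+CT^{-a}}{\sqrt T}.$$

**Constants in the bound.** In case (b), the choices $\epsilon=\sigma$ and $\alpha_0=\sqrt{\Delta/L}$ give a leading term of order $\sigma\sqrt{L\Delta/T}$ for the squared gradient norm. This is the order of the oracle lower bound under bounded variance [8].

In case (a), the choice $\alpha_0=\sqrt{\Delta/\Lambda}$ uses no knowledge of $\sigma_{t,i}$. Suppose the noise levels are deterministic, and put $S_t=\sum_i(\sigma_{t,i}+\epsilon)$. Cauchy–Schwarz gives $\|h_t\|_1^2\le S_tH_t$, so
$$\min_{t\le T}\mathbb E\big[\mathbf 1_{\mathcal E}\|h_t\|_1^2\big]\le(96+o(1))\sqrt{\frac{\Delta\Lambda}T}\cdot\Big(\frac1T\sum_{t=1}^T\frac1{S_t}\Big)^{-1}.$$
The noise enters through its harmonic mean over time. The standard bound for SGD uses the root mean square.

The next result states its assumptions on the oracle alone, with no condition along the trajectory.

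**Corollary 4.3 (iterate-dependent noise).** *Assume A.1. Suppose the conditional law of $g_t$ depends only on $x_t$ and has mean $h_t$. Suppose coordinate $i$ has standard deviation $\sigma_i(x_t)\ge\nu$ and kurtosis at most $\kappa$, where $\log\sigma_i$ is $K$-Lipschitz. If $(\kappa+3)(1-\beta_2)<1$, then the conclusion of Theorem 4.2, case (a), holds with $\sigma_{t,i}=\sigma_i(x_t)$. The numbers $q,r,\omega,a$ depend only on $\kappa,\beta_1,\beta_2$, and $C$ may also depend on $K$.*

Here the objective, the gradient and the variance may all be unbounded, and $\alpha_0$ and $\epsilon$ are arbitrary.

**Theorem 4.4 (exact worst-case rate).** *Fix $\beta_1^2<\beta_2$, $q\in(0,1)$, $t_0=0$ and a schedule as in Theorem 4.1. Let $W_T$ be the supremum of $\frac1T\sum_{t\le T}\mathbb Eh_t^2$ over $\epsilon\in(0,1]$ and over all one-dimensional problems with $f-f^*\le2$ that satisfy A.1–A.3 with the constants of Lemma 3.3. If $\theta\ne1/2$, then*
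$$W_T=\Theta\big(T^{\eta-1}+\varphi(T^{-\eta})\big).$$
*The lower bound also holds for $\theta=1/2$. In particular, some such schedule has $W_T=O(1/\sqrt T)$ if and only if $q<\beta_2$.*

**Table 2.** Worst-case rate of ACProp, uniformly in $\epsilon$.

| Noise | Best $\eta$ | $W_T$ |
|---|---|---|
| $q<\beta_2$ | $1/2$ | $\Theta(T^{-1/2})$ |
| $q=\beta_2$ | $1/2$ | $\Theta(T^{-1/2}\log T)$ |
| $\beta_2<q<\sqrt{\beta_2}$ | $1/(2\theta)$ | $\Theta(T^{-1+1/(2\theta)})$ |
| $q>\sqrt{\beta_2}$ | any | $\Theta(1)$ |

**Remark.** A.3 is an assumption that [1] does not make. Lemma 3.3 shows that uniformity in $\epsilon$ is impossible under the assumptions of [1] alone. The lower-order terms of our bounds depend on $d$ and $1/\nu$. We do not claim that ACProp is optimal among all algorithms under A.3.

## 5 Related works

Delayed step sizes appear in [4, 9]. ADOPT [5] converges for every $\beta_2$ when the stochastic gradient has a bounded second moment. Adam has bounds with little or no dependence on $\epsilon$, and without A.3, when $\beta_2\to1$ with the horizon [10, 11].

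The closest work on uniformity in $\epsilon$ is by Dereich and Jentzen [7], who bound inverse moments of the RMSProp denominator under a non-degeneracy condition. Lemma 3.1 uses the same idea. Their condition forces the probability of a zero gradient coordinate below $\beta_2^3$. Their theorem assumes a Polyak–Łojasiewicz inequality and has an error floor.

Zhang et al. [12] obtain harmonic-mean rates for a scalar delayed step size. They let $\beta_2\to1$, tune the offset to a bound on the noise, and use two samples per step to estimate the variance. They leave coordinate-wise updates and iterate-dependent noise open, and Corollary 4.3 treats both under a kurtosis bound. Patitucci and Mokhtari [6] separate centered from uncentered normalization under the assumption that $s_t$ has stabilized near the variance. We do not need that assumption.

We borrow three standard tools: summation by parts with a bounded objective [1, 13], stopping at a sublevel set [14], and coordinate-wise smoothness [15].

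## 6 Conclusion

The $O(1/\sqrt T)$ rate of ACProp needs neither bounded gradients nor a small initial learning rate. It holds uniformly in $\epsilon$ when $q<\beta_2$, and centering makes its leading constant depend on the local noise level. The threshold is sharp for $\beta_1^2<\beta_2$. Lower bounds for $\beta_1^2\ge\beta_2$, and the exact rate at $q=\sqrt{\beta_2}$, remain open.

## References

[1] J. Zhuang, Y. Ding, T. Tang, N. Dvornek, S. Tatikonda, J. S. Duncan. Momentum centering and asynchronous update for adaptive gradient methods. NeurIPS, 2021.

[2] D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[4] Z. Zhou et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. ICLR, 2019.

[5] S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. NeurIPS, 2024.

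[6] F. Patitucci, A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204, 2026.

[7] S. Dereich, A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382, 2026.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[9] X. Li, F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. AISTATS, 2019.

[10] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[11] B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. NeurIPS, 2023.

[12] J. Zhang, H. Lin, S. Das, S. Sra, A. Jadbabaie. Beyond worst-case analysis in stochastic approximation: Moment estimation improves instance complexity. ICML, 2022.

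[13] X. Wang, S. Magnússon, M. Johansson. On the convergence of step decay step-size for stochastic optimization. NeurIPS, 2021.

[14] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023.

[15] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

## Appendix A. Analysis of the convergence conditions

Write $e_t=g_t-m_t$. With $g$ and $e$ equal to zero before the first query,
$$e_t=\beta_1(g_t-m_{t-1})=\beta_1(e_{t-1}+g_t-g_{t-1}). \tag{3}$$

### A.1 Proof of Lemma 3.1

Fix a coordinate and omit its index. Put $\ell=t+t_0-1$ and
$$\tilde I_k=\mathbf 1\{|g_k-m_{k-1}|\ge\sigma_k/r\},\qquad Y_t=(1-\beta_2)\sum_{j=1}^\ell b^j\tilde I_{t-j}.$$
By (3), $e_k^2\ge(\beta_1\sigma_k/r)^2\tilde I_k$. Since $\sigma_{t-j}\ge\omega^{-j}\sigma_t$, this gives the lower bound on $s_{t-1}$.

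The point $m_{k-1}$ is predictable, so $p_k:=\mathbb P_k(\tilde I_k=1)\ge1-q$. Using auxiliary randomness, retain each success with probability $(1-q)/p_k$. The retained indicators are independent Bernoulli$(1-q)$ variables and are at most $\tilde I_k$. The terms of $Y$ with $j>\ell$ sum to at most $b^\ell$, because $1-\beta_2\le1-b$. This proves the domination.

Let $N_k$ be the index of the $k$th success among the $I_j$. Then
$$Y\ge(1-\beta_2)\,k\,b^{N_k}.$$
Taking $k=1$ and using $\mathbb P(N_1>x)\le q^{x-1}$ for real $x$ proves the tail bound in (1).

If $q<b$, then $\mathbb Eb^{-N_k}=\rho^k$, where $\rho=(1-q)/(b-q)$. Choose $k=\lceil1/(\rho-1)\rceil$. For $\rho\ge2$, we have $k=1$ and $\rho\le2(\rho-1)$. For $\rho<2$, we have $\rho^k\le2e$ and $1/k\le\rho-1$. In both cases,
$$\mathbb EY^{-1}\le\frac{2e(\rho-1)}{1-\beta_2}=\frac{2e(1-b)}{(1-\beta_2)(b-q)}.$$
Finally, $b\ge\beta_2^{4/3}$ gives $1-b\le\frac43(1-\beta_2)$, and $8e/3<15/2$. ∎

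### A.2 Proof of Lemma 3.2

Let $X'$ be an independent copy of $X$, and put $W=(X-X')^2$. Then $\mathbb EW=2$ and $\mathbb EW^2\le2\kappa+6$. Set $x=(1-2/r^2)^2/(\kappa+3)$. The Paley–Zygmund inequality gives $\mathbb P(W\ge4/r^2)\ge2x$. Hence
$$\mathbb P(|X-\mu|<1/r)^2\le\mathbb P(W<4/r^2)\le1-2x\le(1-x)^2.\qquad∎$$

### A.3 Proof of Lemma 3.3

The positive constants $c,C$ in this proof do not depend on $t$, $T$ or $\epsilon$.

**The assumptions.** This paragraph uses only $|h_t|\le1$. The oracle is unbiased, and $\mathbb E_tg_t^2\le64/(1-q)$. Nonzero values of $g_t$ have magnitude at least one, and their density is at most $1/2$. An interval of length $q$ that contains zero therefore has probability $q$. Any other interval of length $q$ has probability at most $q/2$. Thus A.2 and A.3 hold.

**The denominator.** Let $N_t$ be the number of consecutive zeros among the $I_j$ immediately before time $t$, and put $k=t-1-N_t$. During this run, $e_{k+j}=-\beta_1^jm_k$. Hence
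$$s_{t-1}=\beta_2^{N_t}\Big(s_k+(1-\beta_2)m_k^2\sum_{j=1}^{N_t}(\beta_1^2/\beta_2)^j\Big)\le C\beta_2^{N_t},$$
because the gradients are bounded and $\beta_1^2<\beta_2$.

If $k\ge1$, then $I_k=1$, and the alternating supports give $|g_k-g_{k-1}|\ge1$. By (3), $|e_k|/\beta_1+|e_{k-1}|\ge1$. Thus $s_k\ge(1-\beta_2)(e_k^2+\beta_2e_{k-1}^2)\ge c$, and $s_{t-1}\ge c\beta_2^{N_t}$.

Put $\gamma_t=\alpha_t/((1-q)D_t)$ and $z_t=\min\{1,\alpha_t\beta_2^{-N_t/2}\}$. Since $\epsilon\le\alpha_t$ for $t\le T$,
$$\min\{1,\gamma_t\}\ge cz_t\ \text{ always},\qquad \min\{1,\gamma_t\}\le Cz_t\ \text{ after the first success}. \tag{4}$$

**One step.** Suppose $I_t=1$. Set $y=x_t-\gamma_t\sin x_t$ and $\psi=\mathbb E_U\cos(2\gamma_tU_t)$, where $\mathbb E_U$ averages over $U_t$ alone. By symmetry of $U_t$,
$$\mathbb E_Uh_{t+1}^2=\frac{1-\psi\cos2y}2=\frac{1-\psi}2+\psi\sin^2y.$$
If $\gamma_t\le1/14$, then $|2\gamma_tU_t|\le1$, which gives $4\gamma_t^2\le1-\psi\le7\gamma_t$. Also $|\sin y|\ge(1-\gamma_t)|h_t|$. The expectation is then at least $2\gamma_t^2+(1-9\gamma_t)h_t^2$.

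If $\gamma_t>1/14$, the expectation is at least $(1-|\psi|)/2\ge c$. Indeed, the characteristic function of a density has modulus bounded away from one outside any neighborhood of zero. In both cases,
$$\mathbb E_Uh_{t+1}^2\ge\big(1-14\min\{1,\gamma_t\}\big)_+h_t^2+c\min\{1,\gamma_t\}^2. \tag{5}$$

**Many steps.** Condition on the whole sequence $I=(I_j)$, which determines every $z_j$. When $I_j=0$, the iterate does not move. Iterating (5) from the first success and using (4) gives
$$\mathbb E[h_t^2\mid I]\ge c\sum_{k<t}I_kz_k^2\prod_{j=k+1}^{t-1}(1-Cz_j)_+ . \tag{6}$$
Let $N$ be geometric with $\mathbb P(N\ge j)=q^j$, and set $\Psi_p(\alpha)=\mathbb E\min\{1,\alpha\beta_2^{-N/2}\}^p$. Split the defining series where $\beta_2^{N/2}=\alpha$. As $\alpha\to0$, this gives
$$\Psi_p(\alpha)\asymp\begin{cases}\alpha^p,&2\theta>p,\\ \alpha^p\log(1/\alpha),&2\theta=p,\\ \alpha^{2\theta},&2\theta<p.\end{cases}$$
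In particular, $\Psi_2/\Psi_1\asymp\varphi$.

Take $\ell=\lfloor1/(4C\Psi_1(\alpha_t))\rfloor$, with $C$ from (6). Since $\alpha_t\le\Psi_1(\alpha_t)\to0$ and $\eta<1$, we have $1\le\ell\le t/2$ for large $t$. Keep only the terms $t-\ell\le k<t$ in (6), and bound each product below by $1-C\sum_jz_j$.

Given $I_1,\dots,I_k$ with $I_k=1$, each $N_j$ with $j>k$ is stochastically at most $N$. So $z_j$ has conditional mean at most $\Psi_1(\alpha_j)\le2\Psi_1(\alpha_t)$, and the product has conditional mean at least $1/2$.

The variable $N_k$ is independent of $I_k$ and has the law of $\min\{N,k-1\}$. For large $k$, we have $\alpha_k\beta_2^{-(k-1)/2}\ge1$, so the truncation does not affect $z_k$. Thus $\mathbb E[I_kz_k^2]=(1-q)\Psi_2(\alpha_k)\ge(1-q)\Psi_2(\alpha_t)$. We conclude that
$$\mathbb Eh_t^2\ge c\,\ell\,\Psi_2(\alpha_t)\ge c\,\varphi(\alpha_t).$$
Averaging over $T/2\le t\le T$ finishes the proof. ∎

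### A.4 Proof of Lemma 3.4

For ACProp, apply Proposition B.1 below with $M=2$, $L=1$, $B_t=\emptyset$ and $\lambda_t=1$. These choices are valid once $T\ge\sigma^{-2}$. The average of $\mathbb EH_t$ is at most $120/\sqrt T+O(\log^2T/T)$, and $h_t^2=2\sigma H_t$.

For AdaShift, as long as the iterates lie in $[-1,1]$, we have $h_t\ge1/2$ and $1/4\le g_t\le5/4$. Then $v_{t-1}\ge(1-\beta_2^{t-1})/16$. The first $k$ steps therefore have total length at most $(5k+C)/\sqrt T$, where $C$ depends only on $\sigma$ and $\beta_2$. For large $T$, at least $\sqrt T/6$ iterates lie in $[-1,1]$, and each has $h_t^2\ge1/4$. ∎

## Appendix B. Convergence analysis for stochastic non-convex optimization

### B.1 A general bound

The following proposition separates the ordinary steps from those with a very small denominator.

**Proposition B.1.** *Assume A.1 and A.2. Let $\alpha_1\ge\dots\ge\alpha_T>0$, let $M\ge\Delta$ be positive, and put $\zeta=\inf\{t\ge1:f(x_t)-f^*>M\}$. Let $B_t$ be predictable events outside which $D_{t,i}\ge L_i\alpha_t$ for all $i$. Suppose*
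$$\mathbb P(B_t)\le\pi_t,\qquad \mathbb E\Big[\mathbf 1_{B_t^c}\sum_i\frac{L_i\xi_{t,i}^2}{D_{t,i}^2}\Big]\le\lambda_t .$$
*Put*
$$\Gamma=\Delta+\sum_{t=1}^T\Big(\frac{\alpha_t^2\lambda_t}2+M\pi_t\Big),\qquad n=\Big\lceil\frac{6\log(5dT)}{1-\beta}\Big\rceil .$$
*Then $\mathbb P(\zeta\le T)\le\Gamma/M$, and*
$$
\begin{aligned}
\mathbb E\sum_{t=1}^T\mathbf 1_{\{t<\zeta\}}H_t\le{}&\frac{48\min\{M,\Gamma\}}{\alpha_T}+24\sum_{t=1}^T\Big(\alpha_t\lambda_t+\frac{2M\pi_t}{\alpha_t}\Big)\\
&+\frac{48L(M+\Gamma)}\nu\Big(n^2+\frac{LM}{(1-\beta_1)^2\nu^2}\Big).
\end{aligned}\tag{7}
$$

*Proof.* Put
$$J_t=\mathbf 1_{\{t<\zeta\}},\qquad \chi_t=J_t\mathbf 1_{B_t^c},\qquad P_t=\sum_ih_{t,i}^2/D_{t,i},\qquad w_{t,i}=\sigma_{t,i}+\epsilon .$$
All are predictable. By A.1, $J_t|h_t|^2\le2LM$, and so $J_tH_t\le2LM/\nu$.

**Step 1: descent.** Let $F_t=f(x_t)-f^*$ for $t<\zeta$, and $F_t=M$ afterwards. On $\{\chi_t=1\}$, smoothness and $L_i\alpha_t\le D_{t,i}$ give
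$$\mathbb E_tF_{t+1}\le\mathbb E_tf(x_{t+1})-f^*\le F_t-\frac{\alpha_t}2P_t+\frac{\alpha_t^2}2\,\mathbb E_t\sum_i\frac{L_i\xi_{t,i}^2}{D_{t,i}^2}.$$
On $B_t$, the increase of $F_t$ is at most $M$. For $t\ge\zeta$, it is zero. Hence
$$\frac{\alpha_t}2\mathbb E[\chi_tP_t]\le\mathbb EF_t-\mathbb EF_{t+1}+\frac{\alpha_t^2\lambda_t}2+M\pi_t. \tag{8}$$
Summing gives $\mathbb EF_t\le\Gamma$ for $t\le T+1$, and $\sum_t\alpha_t\mathbb E[\chi_tP_t]\le2\Gamma$. Markov's inequality bounds $\mathbb P(\zeta\le T)$.

Now divide (8) by $\alpha_t$ and sum by parts. Since $0\le\mathbb EF_t\le\min\{M,\Gamma\}$ and $1/\alpha_t$ is nondecreasing,
$$\sum_{t=1}^T\mathbb E[\chi_tP_t]\le R:=\frac{2\min\{M,\Gamma\}}{\alpha_T}+\sum_{t=1}^T\Big(\alpha_t\lambda_t+\frac{2M\pi_t}{\alpha_t}\Big). \tag{9}$$

**Step 2: variation of the gradient.** Set $h_{-t_0}=0$ and $\delta_t=J_t|h_t-h_{t-1}|$ for $t\ge1-t_0$. The terms with $t\le1$ contribute $|h_1|^2\le2LM$ to $\sum_t\delta_t^2$. For $t\ge1$, A.1 gives
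$$\delta_{t+1}^2\le\chi_tL\alpha_t^2\sum_i\frac{L_ig_{t,i}^2}{D_{t,i}^2}+8LM\,\mathbf 1_{B_t}.$$
The first term has mean at most $L(\alpha_t\mathbb E[\chi_tP_t]+\alpha_t^2\lambda_t)$. Therefore
$$V:=\mathbb E\sum_{t\le T}\delta_t^2\le10L(M+\Gamma). \tag{10}$$

**Step 3: decomposition of the denominator.** Let $e^\xi,s^\xi$ and $e^h,s^h$ be the residuals and second moments computed from the inputs $\xi$ and $h$. The residual is linear in the input, so Minkowski's inequality gives $\sqrt s\le\sqrt{s^\xi}+\sqrt{s^h}$.

By (3), $J_k|e_k^h|\le\sum_{j\le k}\beta_1^{k-j+1}\delta_j$. Young's convolution inequality gives
$$\mathbb E\sum_{t=1}^TJ_t\sum_is^h_{t-1,i}\le\mathbb E\sum_{k\le T}J_k|e_k^h|^2\le\frac V{(1-\beta_1)^2}. \tag{11}$$
This is where centering is used: the true gradient enters only through its increments.

Set $\xi_k=0$ before the first query. Jensen's inequality gives
$$(e_k^\xi)^2\le2\xi_k^2+2(1-\beta_1)\sum_{j\ge0}\beta_1^j\xi_{k-1-j}^2 .$$
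Thus $s^\xi_{t-1}\le4\sum_{j\ge1}c_j\xi_{t-j}^2$, where the weights $c_j\ge0$ have generating function
$$\sum_{j\ge1}c_jz^j=\frac{(1-\beta_2)z}{1-\beta_2z}\cdot\frac12\Big(1+\frac{(1-\beta_1)z}{1-\beta_1z}\Big).$$
At $z=\beta^{-1/2}$, each fraction $(1-\beta_i)z/(1-\beta_iz)$ is at most $1+z\le1+\sqrt2$. The series is therefore at most $5$. Since $\omega^3\le z$,
$$\sum_{j\ge1}c_j\omega^{3j}\le5,\qquad \sum_{j>n}c_j\omega^{2j}\le5\beta^{n/6}\le\frac1{dT}. \tag{12}$$

For $t>n$, define
$$X_{t,i}=\sum_{j\le n}\frac{c_j\xi_{t-j,i}^2}{w_{t,i}^2},\qquad X'_{t,i}=\sum_{j>n}\frac{c_j\xi_{t-j,i}^2}{w_{t,i}^2},\qquad Z_{t,i}=\frac{s^h_{t-1,i}}{w_{t,i}^2}.$$
If $X_{t,i}\le24$, $X'_{t,i}\le1$ and $Z_{t,i}\le1$, then $D_{t,i}\le12w_{t,i}$. Hence
$$J_tH_t\le12\chi_tP_t+\frac{2LM}\nu\mathbf 1_{B_t}+J_t\sum_i\frac{h_{t,i}^2}{w_{t,i}}\big(\mathbf 1_{\{X_{t,i}>24\}}+X'_{t,i}+Z_{t,i}\big). \tag{13}$$

**Step 4: the three error terms.** Let $\mathcal H<\infty$ be the left side of (7). We take expectations in (13) and sum over $n<t\le T$.

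The current gradient is correlated with $X_{t,i}$, so we compare it with earlier gradients. Put $u_{t,i}=\max_{1\le j\le n}|h_{t,i}-h_{t-j,i}|$. Then $h_{t,i}^2\le2u_{t,i}^2+2\min_{1\le j\le n}h_{t-j,i}^2$. Using $w_{t-j,i}\le\omega^jw_{t,i}$, we get
$$\frac{h_{t,i}^2}{w_{t,i}}\mathbf 1_{\{X_{t,i}>24\}}\le\frac{2u_{t,i}^2}\nu+\frac1{12}\sum_{j\le n}c_j\omega^{3j}\,\frac{h_{t-j,i}^2}{w_{t-j,i}}\cdot\frac{\xi_{t-j,i}^2}{w_{t-j,i}^2}.$$
Multiply by $J_t\le J_{t-j}$ and condition at time $t-j$. The last factor has conditional mean at most one. Also $J_t\sum_iu_{t,i}^2\le n\sum_{k=t-n+1}^t\delta_k^2$. By (12), the $X$ terms contribute at most
$$\frac{2n^2V}\nu+\frac5{12}\mathcal H .$$

By (12), $\mathbb EX'_{t,i}\le1/(dT)$, so the $X'$ terms contribute at most $2LM/\nu$. By (11), the $Z$ terms contribute at most $2LMV/((1-\beta_1)^2\nu^3)$. The steps $t\le n$ contribute at most $2nLM/\nu$. Together with (9), these bounds give
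$$\frac7{12}\mathcal H\le12R+\frac{2LM}\nu\Big(n+1+\sum_t\pi_t\Big)+\frac{2n^2V}\nu+\frac{2LMV}{(1-\beta_1)^2\nu^3}.$$
Insert (10), and use $M(n+1+\sum_t\pi_t)\le2n^2(M+\Gamma)$ and $12/7<2$. This proves (7). ∎

### B.2 Choice of the exceptional events

**Under A.3.** Put
$$y_t=\max\Big\{b^{t+t_0-1},\Big(\frac{rL\alpha_t}{\beta_1\nu}\Big)^2\Big\},\qquad B_t=\{Y_{t,i}<y_t\text{ for some }i\}.$$
By Lemma 3.1, $D_{t,i}\ge L\alpha_t$ outside $B_t$. The domination gives $\mathbb P(B_t)\le d\,\mathbb P(Y<2y_t)$. Since $b^\theta=q$, we may take
$$\pi_t=C\big(q^{t+t_0-1}+\alpha_t^{2\theta}\big). \tag{14}$$
Outside $B_t$,
$$\frac1{Y_{t,i}}\le\min\Big\{\frac1{y_t},\frac2{Y_{t,i}+b^{t+t_0-1}}\Big\}. \tag{15}$$
Conditioning on the past and using the domination again gives
$$\mathbb E\Big[\mathbf 1_{B_t^c}\sum_i\frac{L_i\xi_{t,i}^2}{D_{t,i}^2}\Big]\le\frac{r^2L_\Sigma}{\beta_1^2}\,\mathbb E\min\Big\{\frac1{y_t},\frac2Y\Big\}.$$
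The last expectation equals $\int_0^{1/y_t}\mathbb P(Y<2/u)\,du$. By (1), we may take
$$\lambda_t=\begin{cases}\Lambda,&\theta>1,\\ C(1+\log_+(1/\alpha_t)),&\theta=1,\\ C(1+\alpha_t^{2\theta-2}),&\theta<1.\end{cases} \tag{16}$$
None of these bounds involves $\epsilon$.

**In case (b).** Let $B_t$ be the whole probability space if $L\alpha_t>\epsilon$, and empty otherwise. Take $\pi_t=\mathbf 1_{\{L\alpha_t>\epsilon\}}$ and $\lambda_t=L\sigma^2/\epsilon^2=\Lambda$.

### B.3 Proofs of the main results

**Proof of Theorem 4.1.** Here $\zeta=\infty$, and $\sum_t\alpha_t\le\alpha_0T^{1-\eta}/(1-\eta)$. In case (a), (14) gives
$$\sum_t\pi_t\le C,\qquad \sum_t\pi_t/\alpha_t\le C\big(\log T+T^{1-\eta(2\theta-1)}\big).$$
In case (b), both sums are bounded because only finitely many $\pi_t$ are nonzero. In both cases, $\Gamma\le C\log T$ and $n\le C\log T$. Substitute into (7) and divide by $T$. ∎

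**Proof of Theorem 4.2.** Take $M=\Delta+T^a$ and $\mathcal E=\{\zeta>T\}$. In case (a), the warm-up and (14) give
$$\sum_t\pi_t\le C(T^{-1}+T^{1-\theta})\le CT^{-2a}.$$
In case (b), $\pi_t=0$ once $T\ge(L\alpha_0/\epsilon)^2$. Smaller values of $T$ are covered by enlarging $C$.

Thus $\Gamma\le\Delta+\alpha_0^2\Lambda/2+CT^{-a}$, and $\mathbb P(\mathcal E^c)\le CT^{-a}$. After division by $T$, the first two terms of (7) are at most
$$\frac{48\Delta/\alpha_0+48\alpha_0\Lambda+CT^{-a}}{\sqrt T}.$$
The last term is at most $CT^{2a-1}\le CT^{-1/2-a}$, because $a\le1/6$. ∎

**Proof of Corollary 4.3.** By Lemma 3.2, we can choose $r$ so that $q<\beta_2$. Then choose $\omega\in(1,\beta^{-1/6}]$ so that $q<b$. Put $p=\min\{2,(1+\theta)/2\}$ and $a=\min\{1/6,(p-1)/3\}$. Note that $1<p<\theta$.

We may assume $K>0$. Let $\zeta'$ be the first $t$ with $|x_t-x_{t-1}|>(\log\omega)/K$. From time $\zeta'$ on, freeze the noise levels at $\sigma_i(x_{\zeta'-1})$, and replace the noise by these levels times independent random signs. Random signs have kurtosis $1\le\kappa$. The modified run therefore satisfies A.2 and A.3, and Theorem 4.2 applies to it with $M=\Delta+T^a$.

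The two runs agree through time $T$ on $\mathcal E=\{\zeta>T,\zeta'>T\}$. It remains to bound the probability of a long step. By Lemma 3.1, on $\{\chi_t=1\}$,
$$|x_{t+1,i}-x_{t,i}|\le\frac{r\alpha_t}{\beta_1}\cdot\frac{|g_{t,i}|}{\sigma_{t,i}}\,Y_{t,i}^{-1/2}.$$
On this event, the kurtosis bound and $|h_t|^2\le2LM$ give $\mathbb E_t|g_{t,i}/\sigma_{t,i}|^{2p}\le CM^p$. By (15) and (1), $\mathbb E[\chi_tY_{t,i}^{-p}]\le2^p\,\mathbb EY^{-p}\le C$. Markov's inequality and a union bound now yield
$$\mathbb P(\zeta>T,\ \zeta'\le T)\le\sum_t\pi_t+CT^{1-p}M^p\le CT^{-a},$$
where we used $a(p+1)\le p-1$. ∎

**Proof of Theorem 4.4.** *Upper bound.* We have $h_t^2\le(\sigma_q+1)H_t$. For $\theta>1$, apply Theorem 4.1. For $\theta<1/2$, use $h_t^2\le4$.

For $1/2<\theta\le1$, apply (7) with $M=2$. By (14) and (16),
$$\sum_t(\alpha_t\lambda_t+\pi_t/\alpha_t)\le CT\varphi(T^{-\eta}),\qquad \Gamma\le C(1+T^{1-2\eta\theta})\log^2T.$$
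After division by $T$, the last term of (7) is $O((T^{-1}+T^{-2\eta\theta})\log^4T)$. This is $o(T^{\eta-1}+\varphi(T^{-\eta}))$.

*Lower bound.* Lemma 3.3 supplies the term $\varphi(T^{-\eta})$. For the other term, put $A=\sum_{t\le T}\alpha_t\asymp T^{1-\eta}$ and $\tau^2=1/(4A)$. Take $f(x)=\sin(\tau x)$, $x_1=0$ and $\epsilon=1$, with the oracle in (2). For large $T$, we have $\tau\le1$, so this problem is admissible.

Since $D_t\ge1$ is predictable and $|h_t|\le\tau$, splitting $x_t$ into its drift and martingale parts gives
$$\mathbb E(\tau x_t)^2\le2\tau^4A^2+2\tau^2\sigma_q^2\sum_{k\le T}\alpha_k^2=\frac18+o(1),$$
uniformly in $t\le T$. Therefore, for large $T$,
$$\mathbb Eh_t^2\ge\tau^2\big(1-\mathbb E(\tau x_t)^2\big)\ge\frac{\tau^2}2=\Omega(T^{\eta-1}).$$
Minimizing the resulting rate over $\eta$ gives Table 2 and the final assertion. ∎
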